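# The true curvature of minimal-memory BFGS eigenvectors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Large scale unconstrained optimization; Negative curvature direction; Minimal-memory BFGS matrix; Extreme eigenvalues; Akaike's theorem

**Abstract.** The lowest eigenvector of the minimal-memory BFGS matrix has been proposed as a direction of negative curvature. We ask what curvature it really has, and where it leads when it is used as the next step. For independent vectors $s$ and $y=As$ and the standard scaling $y^Ty/s^Ty$, its curvature is an explicit positive multiple of the trace of $A$ on $\operatorname{span}\{s,y\}$. We then iterate the dominant eigenvector on a fixed indefinite matrix $A$, from a vector with components in both extreme eigenspaces. For every convex combination of the two usual scalings, the iterates approach an explicit two-cycle whose curvature has the sign of $\lambda_1+\lambda_n$. For the standard scaling we also prove a finite-time estimate, of optimal order for this iteration, that needs no spectral gap. From a random start, with probability at least $1-\delta$, the normalized *difference* of two consecutive iterates has curvature within $O((\lambda_n-\lambda_1)\log(n/\delta)/k)$ of $\lambda_1$.

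## 1. Introduction

Curvilinear methods for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ combine a descent direction with a direction of negative curvature of the Hessian [13]. When $n$ is large, the second direction is the expensive one. Apostolopoulou, Sotiropoulos and Botsaris [2] proposed to read it off the minimal-memory BFGS matrix

$$B=\theta I-\theta\frac{ss^T}{s^Ts}+\frac{yy^T}{s^Ty},\tag{1.1}$$

where $s$ is the last step and $y$ is the change in the gradient. They found the eigenvalues and eigenvectors of $B$ in closed form. For $\theta$ they recommend the standard value $y^Ty/s^Ty$ or the Barzilai–Borwein value $s^Ty/s^Ts$ [4]. If $s^Ty<0$, their next step is $\alpha d-\alpha^2g$. Here $g$ is the gradient, $0<\alpha\le1$, and $d$ is a unit eigenvector for the most negative eigenvalue of $B$.

The second-order statements of [2] concern $d^TBd$, not the curvature of $f$ along $d$. Later work computed the spectra of matrices with more memory [8] and used negative curvature of symmetric rank-one matrices [14]. The distinction between the two curvatures remains relevant: the complexity bound of [17] for nonpositive curvature steps may deteriorate when the model curvature is inexact.

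The method of [2] also contains a feedback. When $\|g\|<1$, the new step makes an angle of at most $\arcsin\|g\|$ with $d$, and this step determines the next matrix. Where the gradient is small, consecutive curvilinear steps therefore approximate the iteration

$$s_{k+1}=\text{the dominant unit eigenvector of }B(s_k,As_k),\tag{1.2}$$

where $A$ is the Hessian and "dominant" refers to the eigenvalue of largest modulus. Our question is whether this feedback preserves, improves or destroys negative curvature. We answer it for the exact iteration (1.2) with a fixed indefinite $A$. When $s_k^TAs_k\ge0$ the method of [2] leaves its curvilinear branch, whereas we continue the iteration.

* **One step.** For the standard scaling and independent $s,y$, the curvature of the eigenvector has the sign of the trace of $A$ on $\operatorname{span}\{s,y\}$. In particular, it is always positive if $\lambda_1+\lambda_2>0$ (Theorem 3.2 and Corollary 3.3).
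* **Many steps.** Let $s_0$ have components in both extreme eigenspaces. For both recommended scalings and all those between them, the curvature converges to an explicit number with the sign of $\lambda_1+\lambda_n$ (Corollary 4.4). If $\lambda_1+\lambda_n>0$, no sequence of negative scalings keeps it negative for more than logarithmically many steps (Theorem 4.1).
* **A repair.** For the standard scaling and the same starting vectors, the direction of $s_{k+1}-s_k$ attains the curvature $\lambda_1$ up to $O(1/k)$, whatever the sign of $\lambda_1+\lambda_n$. The constant is explicit and involves no spectral gap (Theorem 5.3).

The closest earlier results concern gradient methods on convex quadratics. Akaike [1] proved that the normalized gradients of steepest descent approach a two-cycle in the extreme eigenspaces. Forsythe [9] studied the multi-step version; see [6] for the recent solution of the two-step case. Limit theorems for other step sizes are given in [7,11,16]. Such iterations are related to criteria on moment matrices in [10], and to shifted power methods in [5].

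Our limit theorem follows Akaike's plan of first finding a monotone quantity. The shifts in (1.2) are not among those treated in these papers, and we construct such a quantity for a whole class of rules defined by an increasing angle function. Unlike the limit theorems of [1,7,11,16], Theorem 5.3 holds at every finite $k$. Its proof telescopes a relative entropy, a device going back to Arimoto [3]; the new ingredient is the inequality of Lemma 5.2. Parameter-free iterations for both extreme eigenvectors are also the subject of [15], and we claim no priority for that task.

Section 2 fixes the setting and Section 3 treats a single eigenvector. Section 4 analyzes the iteration, and Section 5 gives the repaired algorithm and its rate. Sections 6 and 7 contain examples and conclusions.

**Notation.** The norm is Euclidean. The matrix $A$ is symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. The orthogonal projector onto the eigenspace of $\lambda$ is $E_\lambda$, and $E_-=E_{\lambda_1}$, $E_+=E_{\lambda_n}$. We put

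$$c=\frac{\lambda_1+\lambda_n}{2},\qquad R=\frac{\lambda_n-\lambda_1}{2},\qquad m=\frac cR .$$

A subscript $k$ indicates a quantity evaluated at $s_k$.

## 2. Preliminaries

Except in Lemma 4.2, Theorem 4.3 and Remark 4.5, we use the following assumptions.

**Assumption 2.1.** *$\lambda_1<0<\lambda_n$. Equivalently, $R>0$ and $|m|<1$.*

**Assumption 2.2.** *The starting vector $s_0$ is a unit vector, and both weights $w_0^\pm=\|E_\pm s_0\|^2$ are positive.*

The matrix (1.1) is unchanged when $s$ and $y$ are multiplied by the same nonzero number, so we take $\|s\|=1$. If $s$ is not an eigenvector of $A$, write

$$y=As=\rho s+\sigma q,\qquad \rho=s^TAs,\quad \sigma>0,\quad \|q\|=1,\quad q\perp s .$$

The angle $\psi\in(0,\pi)$ between $s$ and $y$ satisfies $(\rho,\sigma)=\|y\|(\cos\psi,\sin\psi)$. The trace of $A$ on the plane $K=\operatorname{span}\{s,y\}$ is

$$T=s^TAs+q^TAq .$$

Given $\phi\in(0,\pi)$, define

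$$u=\cos\phi\,s+\sin\phi\,q,\qquad v=\sin\phi\,s-\cos\phi\,q,$$

$$t=\cos\phi,\qquad \tau=\rho-\sigma\cot\phi,\qquad \nu=\sigma/\sin\phi .$$

Then $u,v$ is an orthonormal basis of $K$, and

$$(A-\tau I)s=\nu u,\qquad \rho=\tau+\nu t.\tag{2.1}$$

**Definition 2.3.** A *turning rule* is a continuous, strictly increasing function $\Phi:[0,\pi]\to(0,\pi)$ with $|\Phi(\psi)-\psi|<\pi/2$ for all $\psi$. It generates the iteration $s_{k+1}=u_k$, where $\phi_k=\Phi(\psi_k)$.

**Lemma 2.4.** *Suppose that $\lambda_1<\tau<\lambda_n$, and put $P=\nu/(\lambda_n-\tau)$ and $Q=\nu/(\tau-\lambda_1)$. Then*

$$E_+u=P^{-1}E_+s,\qquad E_-u=-Q^{-1}E_-s,\qquad PQ+t(P-Q)\le1.\tag{2.2}$$

**Proof.** The identities follow from (2.1). Also by (2.1),

$$0\le s^T(\lambda_nI-A)(A-\lambda_1I)s=\nu^2\Big[\frac1{PQ}+t\Big(\frac1P-\frac1Q\Big)-1\Big].$$

Multiplying by $PQ/\nu^2$ gives the inequality. □

## 3. Properties of the eigenvectors

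We consider the scalings

$$\theta=\rho+(\gamma-1)\frac{\sigma^2}{\rho},\qquad 1\le\gamma\le2.\tag{3.1}$$

The Barzilai–Borwein scaling is $\gamma=1$, the standard scaling is $\gamma=2$, and the others are their convex combinations. The first lemma puts the eigenstructure found in [2] into angular form.

**Lemma 3.1.** *Let $\sigma>0$ and $\theta\rho>0$. Then $B$ is definite, with the sign of $\rho$. Its dominant eigenvalue is simple, with eigenvector $u$ for some $\phi\in(0,\pi)$. The other eigenvector in $K$ is $v$, and its eigenvalue $\tau$ lies strictly between $0$ and $\rho$. For the scaling (3.1),*

$$\phi=\Phi_\gamma(\psi):=\frac\pi2-\frac12\arctan\Big(\frac2\gamma\cot\psi\Big).\tag{3.2}$$

*In particular, $\Phi_2(\psi)=\pi/4+\psi/2$.*

**Proof.** On $K^\perp$ we have $B=\theta I$. On $K$, in the basis $s,q$,

$$B_K=\begin{pmatrix}\rho&\sigma\\ \sigma&\theta+\sigma^2/\rho\end{pmatrix}.$$

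Since $\det B_K=\theta\rho>0$, the matrix $B$ is definite. We have $\det(B_K-\rho I)=-\sigma^2<0$ and $\det(B_K-\theta I)=-\theta\sigma^2/\rho<0$. Hence $\rho$ and $\theta$ lie strictly between the eigenvalues of $B_K$.

Write the dominant eigenvector as $u$. The first row of $B_K$ shows that $u$ and $v$ have the eigenvalues $\rho+\sigma\tan\phi$ and $\rho-\sigma\cot\phi=\tau$. Thus $\cos\phi$ has the sign of $\rho$, and $\tau$ lies between $0$ and $\rho$.

For (3.1), the equation $v^TBu=0$ reads

$$2\rho\cos2\phi+\gamma\sigma\sin2\phi=0.\tag{3.3}$$

It has one solution on each side of $\pi/2$. The one on the same side as $\psi$ is (3.2). □

So for $s^Ty<0$ the matrix $B$ is negative definite, and $\pm u$ is the direction $d$ of [2]. Formula (3.2) extends continuously to $\rho=0$, where $u=q$, $\tau=0$, and (3.3) still holds. We use this extension from now on. The function $\Phi_\gamma$ increases strictly from $\pi/4$ to $3\pi/4$ and fixes $\pi/2$, so it is a turning rule.

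**Theorem 3.2.** *Let $\sigma>0$ and $\phi=\Phi_\gamma(\psi)$. Then*

$$u^TAu=T\sin^2\phi+\Big(1-\frac\gamma2\Big)\sigma\sin2\phi .$$

*For the standard scaling,*

$$u^TAu=\frac{1+\sin\psi}{2}\,T,\qquad v^TAv=\frac{1-\sin\psi}{2}\,T.\tag{3.4}$$

**Proof.** Expanding in the basis $s,q$ gives

$$u^TAu=T\sin^2\phi+\rho\cos2\phi+\sigma\sin2\phi ,$$

and (3.3) yields the first formula. For $\gamma=2$ we have $\sin^2\phi=(1+\sin\psi)/2$. Finally, $u^TAu+v^TAv=T$. □

The sign of $T$ is not determined by the pair $(s,y)$, because that pair leaves $q^TAq$ free. The next result identifies the matrices for which the direction is sometimes, or always, one of negative curvature.

**Corollary 3.3.** *Let $\gamma=2$. Let $\lambda'$ be the smallest eigenvalue larger than $\lambda_1$, and let $\lambda''$ be the largest negative eigenvalue. Among the unit vectors $s$ with $\rho<0$ and $\sigma>0$:*

1. *some $s$ gives $u^TAu<0$ if and only if $\lambda_1+\lambda'<0$;*
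2. *every $s$ gives $u^TAu<0$ if and only if $\lambda''+\lambda_n<0$.*

**Proof.** By (3.4), it suffices to show that $\lambda_1+\lambda'\le T\le\lambda''+\lambda_n$ and that both bounds are attained.

The plane $K$ lies in the span of the vectors $E_\lambda s$, on which $A$ has simple eigenvalues. The lower bound follows by interlacing.

If $\rho<\lambda''$, then $T\le\rho+\lambda_n<\lambda''+\lambda_n$. If $\lambda''\le\rho<0$, the identity $\sigma^2T=s^T(A-\rho I)A^2s$ gives

$$\sigma^2(\lambda''+\lambda_n-T)=s^T(A-\rho I)(A-\lambda''I)(\lambda_nI-A)s .$$

The right side is nonnegative, because no eigenvalue lies in $(\lambda'',\rho)$.

Each bound is attained by a combination of the two corresponding eigenvectors that is close to the first of them. □

For $f\in C^2$ and a step $s$ from $x$, we have $y=As$ with $A=\int_0^1\nabla^2f(x+\zeta s)\,d\zeta$. Theorem 3.2 therefore applies to this averaged Hessian for nonquadratic functions too.

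## 4. Iteration of the eigenvector

By Lemma 3.1, the shift $\tau_k$ in (1.2) lies in $(\lambda_1,\lambda_n)$. By (2.2), the weights $w_k^\pm=\|E_\pm s_k\|^2$ stay positive. Hence $s_k$ is never an eigenvector of $A$, and the iteration is well defined. The sign of the eigenvector is fixed by taking $s_{k+1}=u_k$.

### 4.1. The loss of negative curvature

**Theorem 4.1.** *Suppose that $\lambda_1+\lambda_n>0$, and run (1.2) with arbitrary negative scalings $\theta_j$. If $\rho_0,\dots,\rho_k$ are all negative, then*

$$k+1<\frac{\ln(1/w_0^+)}{\ln(\lambda_n/|\lambda_1|)} .$$

**Proof.** At a step with $\rho<0$ we have $\lambda_1<\rho<\tau<0$. Hence $t<0$ and

$$\frac QP=\frac{\lambda_n-\tau}{\tau-\lambda_1}>\frac{\lambda_n}{|\lambda_1|}>1 .$$

Thus $t(P-Q)>0$, and (2.2) gives $PQ<1$. The weight $w^+$ is therefore multiplied by $P^{-2}>Q/P>\lambda_n/|\lambda_1|$.

On the other hand, $0>\rho_k\ge w_k^+\lambda_n-|\lambda_1|$. Combining the two facts gives $w_0^+(\lambda_n/|\lambda_1|)^{k+1}<1$. □

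### 4.2. The limit of the iteration

Let $\Phi$ be any turning rule, and let $J=\Phi([0,\pi])$. For $\phi\in J$ and $z=(\rho,\sigma)$ with $\sigma\ge0$, define

$$G(\phi)=\exp\int_{\Phi(\pi/2)}^{\phi}\tan\big(\zeta-\Phi^{-1}(\zeta)\big)\,d\zeta ,$$

$$F(z,\phi)=G(\phi)(\rho\cos\phi+\sigma\sin\phi),\qquad W(z)=\max_{\phi\in J}F(z,\phi).$$

The function $W$ is continuous and positively homogeneous. We write $z_k=(\rho_k,\sigma_k)$ and $W_k=W(z_k)$.

**Lemma 4.2.** *For $z\ne0$ with argument $\psi$, the maximum is positive and is attained only at $\phi=\Phi(\psi)$. If $\sigma_k,\sigma_{k+1}>0$, then*

$$W_{k+1}-W_k=\big[W_{k+1}-F(z_{k+1},\phi_k)\big]+G(\phi_k)\,\sigma_{k+1}\sin\phi_k\,\big(1-v_k^Tq_{k+1}\big).\tag{4.1}$$

*Both terms on the right are nonnegative.*

**Proof.** We have $F(z,\phi)=\|z\|G(\phi)\cos(\phi-\psi)$, so

$$\frac{\partial F}{\partial\phi}=\|z\|\,G(\phi)\,\frac{\sin(\psi-\Phi^{-1}(\phi))}{\cos(\phi-\Phi^{-1}(\phi))}.$$

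In the interior of $J$, this is positive for $\phi<\Phi(\psi)$ and negative for $\phi>\Phi(\psi)$. The maximum is positive because $|\Phi(\psi)-\psi|<\pi/2$.

Next, $s_k=\cos\phi_k\,s_{k+1}+\sin\phi_k\,v_k$, with $v_k\perp s_{k+1}$. The identity $s_{k+1}^TAs_k=s_k^TAs_{k+1}$ therefore reads

$$\rho_k\cos\phi_k+\sigma_k\sin\phi_k=\rho_{k+1}\cos\phi_k+\sigma_{k+1}\sin\phi_k\;v_k^Tq_{k+1}.$$

Multiplying by $G(\phi_k)$ gives (4.1). □

**Theorem 4.3.** *Let $A$ be any symmetric matrix with $\lambda_1<\lambda_n$, and let $\Phi$ be any turning rule. If $w_k^\pm>0$ for all $k$, then*

$$\tau_k\to c,\qquad \nu_k\to R,\qquad w_k^++w_k^-\to1 .$$

**Proof.** The sequence $W_k$ is nondecreasing and bounded, so both terms in (4.1) tend to zero. Since $W_k\ge W_0>0$, the points $z_k$ stay away from $0$. On the closed upper half-plane without $0$, the quantities $\phi,\tau,\nu$ are continuous functions of $z$.

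Take any subsequence along which $(s_k,q_k,s_{k+1},q_{k+1})$ converges to $(s,q,s',q')$. Denote the other limits correspondingly.

*Step 1: $z'=z$.* The first term of (4.1) shows that $\phi$ maximizes $F(z',\cdot)$. Hence $\Phi(\psi')=\phi=\Phi(\psi)$, and so $\psi'=\psi$. Since $W(z')=W(z)$, homogeneity gives $z'=z$. The subsequence was arbitrary, so $\tau_{k+1}-\tau_k\to0$ along the whole sequence.

*Step 2: $\sigma>0$.* Suppose that $\sigma=0$. Then $s$ and $s'$ both lie in the eigenspace of $\rho$. So does $q$, because $s'=\cos\phi\,s+\sin\phi\,q$.

Put $\epsilon_k=1-\|E_\rho s_k\|^2$. Along the subsequence, $|\rho_k-\rho|\le2R\epsilon_k$. Also $\epsilon_k=O(\sigma_k^2)$, since $\rho_k$ stays away from the other eigenvalues. Thus

$$E_\rho q_k=\frac{\rho-\rho_k}{\sigma_k}E_\rho s_k\to0 ,$$

which contradicts $E_\rho q=q$.

*Step 3: the limit is a two-cycle.* The second term of (4.1) now gives $q'=v$, so $\cos\phi\,s'+\sin\phi\,q'=s$. By (2.1),

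$$(A-\tau I)s=\nu s',\qquad (A-\tau I)s'=\nu s .$$

Hence $(A-\tau I)^2s=\nu^2s$. Since $s$ is not an eigenvector, both numbers $\tau\pm\nu$ are eigenvalues of $A$. Moreover, $s$ has nonzero components in exactly these two eigenspaces.

*Step 4: the two eigenvalues are the extreme ones.* By Step 3, $\tau_k$ has finitely many cluster points. Its increments tend to zero, so it converges, with limit $\tau$.

Suppose that $|\lambda-\tau|>\nu$ for $\lambda=\lambda_1$ or $\lambda=\lambda_n$. The ratio $\|E_{\tau+\nu}s_k\|/\|E_\lambda s_k\|$ is multiplied at each step by $|\tau+\nu-\tau_k|/|\lambda-\tau_k|$, and this factor tends to a limit less than $1$. Hence $E_{\tau+\nu}s_k\to0$, contrary to Step 3.

Therefore $\tau-\nu=\lambda_1$ and $\tau+\nu=\lambda_n$ for every subsequence of the kind considered. The three limits follow. □

**Corollary 4.4.** *Under Assumptions 2.1 and 2.2, run (1.2) with the scaling (3.1). Let $\xi$ be the unique solution in $(-1/\sqrt2,1/\sqrt2)$ of*

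$$\Gamma(\xi):=(\gamma-1)\xi+\frac{\gamma\xi^3}{1-2\xi^2}=m .$$

*With $e_\pm=E_\pm s_0/\|E_\pm s_0\|$, we have*

$$s_k-\sqrt{\tfrac{1+\xi}2}\;e_+-(-1)^k\sqrt{\tfrac{1-\xi}2}\;e_-\to0,\qquad s_k^TAs_k\to c+R\xi .$$

*The limiting curvature has the sign of $\lambda_1+\lambda_n$. For $\gamma=2$,*

$$\xi=\frac{2m}{1+\sqrt{1+8m^2}},\qquad c+R\xi=\frac{\lambda_1+\lambda_n}{2}\cdot\frac{3+\sqrt{1+8m^2}}{1+\sqrt{1+8m^2}}.\tag{4.2}$$

**Proof.** By (3.3), $\cot\psi=\gamma t\sin\phi/(1-2t^2)$. Hence

$$\tau/\nu=\sin\phi\cot\psi-t=\Gamma(t).\tag{4.3}$$

The function $\Gamma$ is an odd increasing bijection of $(-1/\sqrt2,1/\sqrt2)$ onto $\mathbb R$. Theorem 4.3 gives $t_k\to\xi$, and so $\rho_k=\tau_k+\nu_kt_k\to c+R\xi$. The number $\xi$ has the sign of $c$.

Since $w_k^++w_k^-\to1$, the limit of $\rho_k$ forces $w_k^\pm\to(1\pm\xi)/2$. The signs of the components follow from (2.2). For $\gamma=2$ we have $\Gamma(t)=t/(1-2t^2)$, which gives (4.2). □

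**Remark 4.5.** The monotonicity of $\Phi$ is essential for the stability of the cycle. In dimension two, $z=(c+R\cos\chi,R\sin\chi)$ for some $\chi\in(0,\pi)$. Near a fixed point, one step sends $\chi$ to $2\Phi(\psi)-\chi$.

Any $z$ with $\sigma>0$ is such a fixed point for the matrix with eigenvalues $\tau(z)\pm\nu(z)$. If $\Phi$ is differentiable there, the multiplier is

$$2\Phi'(\psi)\,R\cos(\phi-\psi)/\|z\|-1 .$$

When $|\phi-\psi|<\pi/2$ and $\Phi'(\psi)<0$, this is less than $-1$, and the cycle is repelling.

## 5. The algorithm

By Corollary 4.4, the iterates do not approach the lowest eigenspace, but their differences do. From now on $\gamma=2$. Then $\cot\phi=\rho/(\|y\|+\sigma)$, and the iteration takes the following form.

**Algorithm 5.1.** Difference of consecutive BFGS eigenvectors

* **Step 1:** Choose a unit vector $s_0$ and an integer $N\ge0$; set $k=0$.
* **Step 2:** Compute $y_k=As_k$, $\rho_k=s_k^Ty_k$ and $\sigma_k=\|y_k-\rho_ks_k\|$.
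* **Step 3:** Set
$$\tau_k=\frac{\rho_k\|y_k\|}{\|y_k\|+\sigma_k},\qquad s_{k+1}=\frac{y_k-\tau_ks_k}{\|y_k-\tau_ks_k\|}.$$
* **Step 4:** If $k=N$, return $d_k=(s_{k+1}-s_k)/\|s_{k+1}-s_k\|$. Otherwise increase $k$ by one and go to Step 2.

The algorithm stores two vectors and uses no bound on $\|A\|$. It never divides by $s^Ty$, so no pair has to be skipped.

For $\gamma=2$ we have $G(\phi)=\sin\phi$. Put $S=1-2t^2>0$. By (4.3), $\tau=\nu t/S$. Using also $u^TAs=\nu+\tau t$, we obtain

$$W=\sin\phi\;u^TAs=\frac{\|y\|+\sigma}{2}=\frac{\nu\sin^3\phi}{S}.\tag{5.1}$$

The number $\xi$ in (4.2) satisfies $|\xi|<1/2$, and it is the only root in $(-1,1)$ of $c(1-2\xi^2)=R\xi$. Consequently, with $\eta=\sqrt{1-\xi^2}$,

$$W_*:=\max_{|t|\le1}\sqrt{1-t^2}\,(R+ct)=\eta(R+c\xi),\qquad R\le W_*\le\frac{3\sqrt3}{4}R.\tag{5.2}$$

We measure the weight in the extreme eigenspaces by

$$\Pi_k=(w_k^+)^{(1+\xi)/2}(w_k^-)^{(1-\xi)/2}\in(0,1].$$

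Up to an additive constant, $-\ln\Pi_k$ is the relative entropy of the limiting spectral weights with respect to the current ones.

**Lemma 5.2.** *For every $k$, we have $\Pi_{k+1}/\Pi_k\ge W_*/W_k$.*

**Proof.** We drop the index $k$. By (2.2), the claim is

$$P^{1+\xi}Q^{1-\xi}W_*\le W.\tag{5.3}$$

The equation $c(1-2\xi^2)=R\xi$ implies

$$\Big(\frac12+\xi\Big)W_*=\frac\eta2(1+\xi)\lambda_n,\qquad \Big(\frac12-\xi\Big)W_*=\frac\eta2(1-\xi)|\lambda_1| .$$

From $\tau=\nu t/S$ we get

$$\lambda_nP=\nu\Big(1+\frac{tP}{S}\Big),\qquad |\lambda_1|Q=\nu\Big(1-\frac{tQ}{S}\Big).\tag{5.4}$$

Put $h=t(P-Q)/2$ and $\omega=\sin^2\phi=1-t^2$. The arithmetic–geometric mean inequality with weights $\frac12\pm\xi$ gives

$$P^{\frac12+\xi}Q^{\frac12-\xi}W_*\le\frac\eta2\big[(1+\xi)\lambda_nP+(1-\xi)|\lambda_1|Q\big]=\frac{\nu\eta}{S}\Big[S+h+\xi\,\frac{t(P+Q)}2\Big].\tag{5.5}$$

By (2.2), $0<PQ\le1-2h$. Therefore

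$$\xi\,\frac{t(P+Q)}2\le\frac{\xi^2+h^2+t^2PQ}{2}\le\frac{1-\eta^2+h^2+t^2(1-2h)}{2}.$$

The last bracket in (5.5) is thus at most $(3\omega H-\eta^2)/2$, where

$$H=1+\frac{2h}{3}+\frac{h^2}{3\omega}.$$

Both quantities in (5.4) are positive, so $tP>-S$ and $tQ<S$. Considering the two signs of $t$ separately, we find $2h>-S=1-2\omega$. Hence

$$-\tfrac12<h<\tfrac12,\qquad \omega>\max\{\tfrac12,\tfrac12-h\}.\tag{5.6}$$

In particular $H>0$, and the arithmetic–geometric mean inequality gives $\eta(3\omega H-\eta^2)\le2(\omega H)^{3/2}$. Multiplying (5.5) by $\sqrt{PQ}\le\sqrt{1-2h}$ and using (5.1), we obtain

$$P^{1+\xi}Q^{1-\xi}W_*\le W\sqrt{(1-2h)H^3}.$$

It remains to prove that $H\le(1-2h)^{-1/3}$.

If $h\ge0$, then (5.6) and the binomial series give

$$H\le1+\tfrac23h+\tfrac23h^2\le1+\tfrac23h+\tfrac89h^2\le(1-2h)^{-1/3}.$$

If $h=-\epsilon<0$, then (5.6) and Taylor's theorem give

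$$(1+2\epsilon)H\le1+\tfrac43\epsilon-\tfrac23\epsilon^2\le1+\tfrac43\epsilon-\tfrac49\epsilon^2\le(1+2\epsilon)^{2/3}.$$

This proves (5.3). □

**Theorem 5.3.** *Under Assumptions 2.1 and 2.2, let $s_k$ be generated by Algorithm 5.1, and put*

$$L=\ln(1/\Pi_0)\le\ln\big(1/\min\{w_0^+,w_0^-\}\big).$$

*Let $a_k$ and $b_k$ be the Rayleigh quotients of $A$ at $s_{k+1}-s_k$ and $s_{k+1}+s_k$. Then, for every $k\ge0$:*

1. *$W_*\,e^{-L/(k+1)}\le W_k\le W_*$.*
2. *If $m\ne0$ and $k+1>2L/\ln\frac1{1-m^2}$, then $s_k^TAs_k$ has the sign of $\lambda_1+\lambda_n$.*
3. *The Rayleigh quotients satisfy*
$$(a_k-\lambda_1)+(\lambda_n-b_k)\le\frac{7(\lambda_n-\lambda_1)L}{k+1}.$$

*If $s_0$ is uniformly distributed on the unit sphere and $0<\delta<1$, then $L\le\ln(4n/\delta^2)$ with probability at least $1-\delta$.*

**Proof.** Since $\|s_{k+1}\pm s_k\|^2=2(1\pm t_k)$, polarization in (5.1) gives

$$W_k=\sin\phi_k\Big[\frac{1+t_k}{2}\,b_k-\frac{1-t_k}{2}\,a_k\Big].$$

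By (5.2), the same expression with $a_k,b_k$ replaced by $\lambda_1,\lambda_n$ is at most $W_*$. Since $|t_k|<1/\sqrt2$, subtraction gives

$$W_*-W_k\ge\frac{\sqrt2-1}{4}\big[(a_k-\lambda_1)+(\lambda_n-b_k)\big]\ge0.\tag{5.7}$$

By Lemma 5.2 and the monotonicity of $W_j$,

$$\Big(\frac{W_*}{W_k}\Big)^{k+1}\le\prod_{j=0}^k\frac{W_*}{W_j}\le\frac{\Pi_{k+1}}{\Pi_0}\le e^L .$$

This proves part 1. It also gives $W_*-W_k\le W_*L/(k+1)$. Part 3 now follows from (5.7) and (5.2), because

$$\frac{3\sqrt3}{8}\cdot\frac4{\sqrt2-1}<7 .$$

For part 2, the inequality $(\lambda_nI-A)(A-\lambda_1I)\succeq0$ gives $\|y_k\|^2\le2c\rho_k+R^2-c^2$. If $c\rho_k\le0$, then

$$W_k\le\|y_k\|\le R\sqrt{1-m^2}\le W_*\sqrt{1-m^2}.$$

For the stated values of $k$, this contradicts part 1.

Finally, a fixed coordinate of a uniform unit vector has modulus at most $r$ with probability at most $r\sqrt n$. Apply this with $r=\delta/(2\sqrt n)$ to one eigenvector in each extreme eigenspace. □

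In particular, from a random start the returned direction satisfies $d_N^TAd_N\le\lambda_1/2$ with probability at least $1-\delta$, provided that

$$N+1\ge14\,\frac{\lambda_n-\lambda_1}{|\lambda_1|}\,\ln\frac{4n}{\delta^2}.$$

This is the order of the power method with a suitable shift supplied in advance. The Lanczos method is faster [12], but in its usual form it must store or regenerate its basis to produce a vector.

**Remark 5.4.** The order $L/k$ cannot be improved for Algorithm 5.1. Fix $0<w<1/4$ and $k\ge1$, and define $\kappa\in(0,1)$ by $\kappa^{2k}=2w/(1-2w)$. Take $A=\operatorname{diag}(-1,-\kappa,\kappa,1)$, and let the squared components of $s_0$ be $w,\frac12-w,\frac12-w,w$. Then $L=\ln(1/w)$.

By symmetry, $\rho_j=\tau_j=0$ for all $j$. At step $k$, half of the weight lies on the eigenvalues $\pm1$. Hence $-a_k=W_k=\sqrt{(1+\kappa^2)/2}$, and

$$a_k-\lambda_1\ge\frac{1-\kappa^2}{4}\sim\frac1{4k}\ln\frac{1-2w}{2w}\qquad(k\to\infty).$$

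The logarithm is asymptotic to $L$ as $w\to0$. By continuity, nearby data behave in the same way during the first $k$ steps.

## 6. Examples

The following values are computed exactly from the formulas above, with the standard scaling.

**The direction is always wrong.** Let $A=\operatorname{diag}(-1,3)$ and $s_0=(3,1)^T/\sqrt{10}$. The step itself has curvature $\rho_0=-3/5$. The matrix $B$ has lowest eigenvalue $-3-6/\sqrt5\approx-5.68$. The true curvature of the corresponding eigenvector is $1+2/\sqrt5\approx1.89$. The curvatures of the later iterates converge to $\sqrt3$, while the Rayleigh quotients of their differences converge to $-1$.

**The direction can be right, but does not stay right.** Let $A=\operatorname{diag}(-2,-1,10)$. By Corollary 3.3, some pairs give a direction of negative curvature. By Theorem 4.1, an initial run of iterates with negative curvature has length less than $\log_5(1/w_0^+)$.

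**The direction can be wrong, but corrects itself.** Let $A=\operatorname{diag}(-4,-1,2)$. Since $\lambda''+\lambda_n=1$, some pairs with $s^Ty<0$ give a direction of positive curvature. Nevertheless, from every start satisfying Assumption 2.2 the curvature converges to $(5-3\sqrt{17})/4\approx-1.84$.

## 7. Conclusions

For an indefinite matrix and the standard scaling, three sums of eigenvalues govern the direction proposed in [2]. It has negative curvature for some pair exactly when $\lambda_1+\lambda'<0$, and for every pair exactly when $\lambda''+\lambda_n<0$. Under iteration from a generic start, its limiting curvature is negative exactly when $\lambda_1+\lambda_n<0$. In all these cases the difference of consecutive eigenvectors recovers the most negative curvature, with the same storage and at an explicit rate.

The statements about repeated steps concern a fixed matrix and exact products. We have not analyzed the complete nonlinear linesearch method, and the finite-time estimate is proved only for the standard scaling.
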